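\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tF}{\widetilde{F}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Putting every target in a favourable location}
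\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical theory of fast rates for the squared loss rests on the Bernstein condition, which holds uniformly over targets only when the class is convex. We show that the condition can be enforced at no statistical cost. Every class $F$ has a canonical enlargement, whose functions have one additional coordinate, that satisfies the Bernstein condition with constant $2$ for every distribution and every target. Under a small-ball assumption, the enlargement has the same local complexity as $F$ around the members of $F$.

As a result, procedures designed for convex classes become unrestricted procedures for arbitrary classes. We obtain a procedure for heavy-tailed problems whose sample complexity depends only on the localization of $F$ at the risk minimizer, as in the benchmark proposed by Mendelson. We also remove the geometric assumption from recent bounds based on gaussian complexities. For a dictionary of $M$ functions, empirical minimization in the enlargement attains the optimal rate $(\log M)/N$. In contrast, empirical minimization over any fixed set of linear combinations cannot improve on $M/(N\log^2 M)$.
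\end{abstract}

\section{Favourable locations and unrestricted procedures}

Let $F$ be a class of real functions on a probability space $(\Omega,\mu)$, let $X$ have distribution $\mu$ and let $Y$ be a real random variable. The target $Y$ and the members of $F$ are square integrable. The risk of a function $a$ is
$$
R(a)=\E|a(X)-Y|^2 .
$$
We write $f^*$ for a minimizer of the risk in $F$ and set $\sigma^2=R(f^*)$. A learner who knows $F$ and sees $N$ independent copies of $(X,Y)$ has to produce $\hat f$ for which $R(\hat f)\le R(f^*)+\eps$ with probability at least $1-\delta$. The procedure is \emph{proper} if it always selects a member of $F$, and \emph{unrestricted} if it may select any function.

Much of what is known about the required sample size is based on a single inequality. Denote the $L_2$ norm by $\|\cdot\|$. A class $G$ with risk minimizer $a^*$ satisfies the \emph{Bernstein condition} with constant $B$ if
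\begin{equation}\label{eq:bernstein}
\|a-a^*\|^2\le B\bigl(R(a)-R(a^*)\bigr)\qquad\text{for every } a\in G .
\end{equation}
In that case the target is said to be in a \emph{favourable location}. It is \eqref{eq:bernstein} that allows one to bound the error by the complexity of a small neighbourhood of the minimizer, both for empirical risk minimization (ERM) \cite{BBM,BM06,Kol} and for median-of-means tournaments \cite{LugMen}.

\subsection{The geometric obstruction}

A closed convex class satisfies \eqref{eq:bernstein} with $B=1$ for any target. A class of two functions does not satisfy it with any fixed constant, and proper procedures for such a class may need $\sim\eps^{-2}$ observations rather than $\sim\eps^{-1}$. Mendelson \cite{Men17} calls this the geometric obstruction. Tsybakov \cite{Tsy06} pointed out that it leaves aggregation outside the scope of the classical theory; see also the discussion in \cite{KRV}.

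The response has been to design special procedures. Among them are the star algorithm \cite{Aud,LRS,KRV}, ERM in the convex hull of a preselected set \cite{LecMen}, $Q$-aggregation \cite{DRZ,LecRig} and, for heavy-tailed problems, the two-round tournament of \cite{Men17}. Each requires its own analysis, and progress for convex classes does not carry over. For example, it is now known that gaussian averages can replace Rademacher averages in heavy-tailed problems when distances are roughly known. That was proved for convex classes in \cite{BartlMen}, and under \eqref{eq:bernstein} in \cite{Men27}.

It would be simpler to enlarge $F$ once, so that every target is in a favourable location. At first sight this is hopeless. Suppose that a closed set $G\subset L_2(\mu)$ satisfies \eqref{eq:bernstein} with the same $B$ for every target $y\in L_2(\mu)$. Adding the inequalities for two targets $y,y'$ with minimizers $a,a'$ gives $\|a-a'\|^2\le B\inr{a-a',y-y'}$. The nearest point map is therefore continuous, and by a theorem of Asplund \cite{Asp}, $G$ is convex. Hence $G$ contains $\conv(F)$, which is usually far more complex than $F$ \cite{Tsy03,LecMen}.

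That argument breaks down if $G$ may use a direction in which no target lies.

\begin{framed}
We show that one additional coordinate suffices. Any class has an enlargement relative to which every target is in a favourable location. Near the original class, the enlargement is no more complex than the class itself, and that is the only place where its complexity matters.
\end{framed}

\subsection{The statistical benchmark}

Some of our functions take complex values, but $F$ and $Y$ are always real. For $f\in F$,
\begin{equation}\label{eq:decomp}
|a-Y|^2-(f-Y)^2=|a-f|^2+2(f-Y)\re(a-f).
\end{equation}
Let $D$ be the unit ball of $L_2$. For a class $G$ that contains $f$, set
$$
G_{f,r}=\{\lambda(a-f):a\in G,\ 0\le\lambda\le1\}\cap rD .
$$
For a class $\mathcal Q$ of functions of a sample point, let $\Rad_N(\mathcal Q)=\E\sup_{q\in\mathcal Q}|N^{-1}\sum_{i\le N}\eps_iq(X_i,Y_i)|$, where the $\eps_i$ are independent random signs. This quantity does not change when $\mathcal Q$ is replaced by its convex hull. By Jensen's inequality, $\Rad_N$ is nonincreasing in $N$ and $N\Rad_N$ is nondecreasing.

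Following \cite{Men17}, the two terms in \eqref{eq:decomp} lead to the parameters
\begin{align*}
N_{\rm int}(G,f,r,\gamma)&=\min\{N:\Rad_N(G_{f,r})\le\gamma r\},\\
N_{\rm ext}(G,f,r,\gamma)&=\min\{N:\Rad_N((f-Y)\re G_{f,r})\le\gamma r^2\}.
\end{align*}
Also let $\Sigma(f)$ be the least constant for which $\|(f-Y)(h-f)\|\le\Sigma(f)\|h-f\|$ for every $h\in F$. The benchmark is the sample size
\begin{equation}\label{eq:benchmark}
N_{\rm int}(F,f,\sqrt\eps,c_1)+N_{\rm ext}(F,f,\sqrt\eps,c_1)+c_2\Bigl(\frac{\Sigma^2(f)}{\eps}+1\Bigr)\log\frac2\delta
\end{equation}
at $f=f^*$. (The definition of optimality in \cite{Men17} has $\sigma$ in place of $\Sigma(f^*)$, while the theorem there has $\Sigma(f^*)$. The two coincide for independent additive noise.) The estimate proved in \cite{Men17} exceeds \eqref{eq:benchmark} by similar terms for a random subset of $(F+F)/2$, localized at the minimizer in that subset.

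Below, $c,c_1,\dots$ are positive constants, and $c(L)$ depends only on $L$. All suprema and selections are assumed to be measurable.

\section{The main results in detail}

The construction is based on the following measure of spread.

\begin{Definition}\label{def:height}
Let $\nu$ be a finitely supported probability measure on a real inner product space $(H,|\cdot|)$, and let $b(\nu)$ be its mean. The \emph{height} $s(\nu)$ is the smallest $s\ge0$ for which
\begin{equation}\label{eq:height}
\int|y-z|\,d\nu(y)\le\sqrt{|b(\nu)-z|^2+s^2}+s\qquad\text{for every }z\in H.
\end{equation}
\end{Definition}

The value $s=\int|y-b(\nu)|\,d\nu$ satisfies \eqref{eq:height}, so the height is well defined. It vanishes on point masses, is invariant under translations and is homogeneous under dilations.

We use it in two ways. In both, $\pi$ ranges over the finitely supported probability measures on $F$, and $g_\pi=\int h\,d\pi(h)$.

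\begin{Definition}\label{def:hulls}
Let $\pi_x$ be the law of $h(x)$ when $h$ is distributed according to $\pi$. The \emph{pointwise hull} $\hF$ consists of the complex functions
$$
x\mapsto g_\pi(x)+\mathrm{i}\,s(\pi_x).
$$
Next, suppose that $\|\cdot\|_0$ is a norm on ${\rm span}(F)$ that comes from an inner product, and that
\begin{equation}\label{eq:known-norm}
\theta\|u\|\le\|u\|_0\le\|u\|\qquad\text{for every }u\in{\rm span}(F).
\end{equation}
Let $\chi$ be a random sign that is independent of $(X,Y)$, viewed as an additional coordinate of $X$. The \emph{metric hull} $\tF$ consists of the real functions $g_\pi+s(\pi)\chi$, where the height is computed in $\|\cdot\|_0$.
\end{Definition}

Both hulls contain $F$. The pointwise hull depends on nothing but $F$. The metric hull requires rough knowledge of the covariance, and in return it adds only one dimension to ${\rm span}(F)$. In either case, discarding the added coordinate can only reduce the risk.

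\begin{framed}
\begin{Theorem}\label{thm:main}
Let $(F,X,Y)$ be an arbitrary triplet.
\begin{description}
\item{$(1)$} Let $G=\hF$ or $G=\tF$. The risk has a unique minimizer $a^*$ in the closure of $G$, and every $a$ in that closure satisfies
$$
\|a-a^*\|^2\le2\bigl(R(a)-R(a^*)\bigr).
$$
\item{$(2)$} For every $f\in F$ and $r>0$,
$$
\tF_{f,r}\subset(1+2/\theta)\conv(F_{f,r})+[0,r]\chi .
$$
\item{$(3)$} Let $f\in F$ and assume that $\|u\|\le L\|u\|_{L_1}$ for every $u\in F-f$. Then for every $r>0$,
$$
\re\hF_{f,r}\subset(1+2L)\conv(F_{f,r}).
$$
Moreover, for every $\gamma>0$ there is $\gamma'=\gamma'(\gamma,L)>0$ for which
\begin{align*}
N_{\rm int}(\hF,f,r,\gamma)&\le N_{\rm int}(F,f,r,\gamma')+(\gamma')^{-2},\\
N_{\rm ext}(\hF,f,r,\gamma)&\le N_{\rm ext}(F,f,r,\gamma').
\end{align*}
\end{description}
\end{Theorem}
\end{framed}

The assumption in $(3)$ is a form of the small-ball condition.

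Note that the complexity is controlled around members of $F$, whereas $a^*$ may be far from $F$. This causes no loss. If $\Delta=\|a^*-f^*\|$, then by $(1)$,
$$
R(a^*)\le R(f^*)-\Delta^2/2 .
$$
It therefore suffices to learn the hull with accuracy $\eps+\Delta^2/2$. At that scale, a ball around $a^*$ lies in a ball of comparable radius around $f^*$.

\vskip0.3cm
Our first application is to the setting of \cite{Men17}, in which the learner knows nothing about $X$. We need the uniform integrability condition used there, but only for $F-f$ rather than for all differences of midpoints.

\begin{Assumption}\label{ass:ui}
For every $0<\xi<1$ there is $\kappa(\xi)$ such that
$\E u^2\mathbf 1_{\{|u|\ge\kappa(\xi)\|u\|\}}\le\xi\|u\|^2$ for all $u\in F-f$.
\end{Assumption}

The procedure is the minmax median-of-means rule that Lecu\'e and Lerasle \cite{LecLer} introduced for convex classes. We run it in $\hF$.

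\begin{framed}
Let $n$ be the smallest odd integer that is at least $512\log(3/\delta)$. Form $n$ disjoint blocks of $m=\lfloor N/n\rfloor$ sample points, and let $P_j$ be the empirical mean on the $j$-th block. For $a,a'\in\hF$ set
$$
\B(a,a')=\operatorname*{Median}_{j\le n}P_j\bigl(|a-Y|^2-|a'-Y|^2\bigr),\qquad S(a)=\sup_{a'\in\hF}\B(a,a').
$$
Select $\hat a\in\hF$ with $S(\hat a)\le\inf_{\hF}S+\tau$, and return $\hat f=\re\hat a$.
\end{framed}

The tolerance $\tau$ can be arbitrarily small. It is there only because the infimum need not be attained.

\begin{Theorem}\label{thm:mom}
Let $f\in F$ satisfy Assumption \ref{ass:ui}. There are constants $c_1,c_2$ that depend only on the function $\kappa$ for which the following holds. If $\eps\ge4\tau$ and $N$ is at least \eqref{eq:benchmark}, then with probability at least $1-\delta$,
$$
R(\hat f)\le R(f)+\eps .
$$
This remains true if an adversary replaces up to $n/4$ of the sample points.
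\end{Theorem}

For $f=f^*$ this is the benchmark, with no term that involves midpoints. Unlike the tournament of \cite{Men17}, the procedure is not tuned to $\eps$ or to $\kappa$. It also competes with any $f\in F$ at the complexity of that $f$.

\begin{Remark}
The midpoint terms can be the difference between a fast rate and a slow one. Let $d=1/\eps$, let $X$ be standard gaussian in $\R e_0\oplus\R^d$, and let $F$ consist of the linear functionals indexed by $\{0\}\cup(e_0+\sqrt\eps S^{d-1})$. Let $Y$ be $\inr{e_0,X}/2$ plus independent standard gaussian noise. Then $f^*=0$ and $F_{f^*,\sqrt\eps}\subset[0,\sqrt\eps]e_0+\eps B_2^d$, so at constant confidence \eqref{eq:benchmark} is of order $\eps^{-1}$. The localization of $(F+F)/2$ at its own minimizer contains a sphere of radius $\sqrt\eps/2$ in $\R^d$, and its $N_{\rm ext}$ is at least of order $\eps^{-2}$.
\end{Remark}

Our second application uses an existing theorem as a black box. Let $(\mathsf g_u)$ be the canonical gaussian process on $L_2$, and set
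$$
\omega(G,r)=\E\sup\Bigl\{\mathsf g_u:u\in\bigcup_{a\in G}G_{a,r}\Bigr\}.
$$

\begin{Theorem}\label{thm:gauss}
Let $F$ be bounded in $L_2$, and assume that $\|u\|_{L_4}\le L\|u\|$ on ${\rm span}(F\cup\{Y\})$. Suppose that the learner knows $L$, $\theta$, a norm that satisfies \eqref{eq:known-norm}, and a positive number $\bar\sigma\ge\sigma$. There is a procedure that performs with accuracy $\eps$ and confidence $1-\delta$ provided that
$$
N\ge c(L,\theta)\left[\Bigl(\frac{\bar\sigma^2}{\eps}+1\Bigr)\Bigl(\frac{\omega^2(F,\sqrt\eps)}{\eps}+\log\frac2\delta\Bigr)+\log\log\Bigl(16+\frac{\diam(F)}{\bar\sigma}\Bigr)\right].
$$
\end{Theorem}

This is the estimate of \cite{Men27} for the squared loss, with no assumption on the location of the target. The price is that norm equivalence and the information on distances are required on the span rather than on $F$ alone.

\begin{Remark}
We make no claim of computational efficiency. Nor do we claim that Rademacher or gaussian averages give the minimax sample complexity of each individual class. The claim is that these bounds hold for arbitrary classes as they do for convex ones.
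\end{Remark}

\subsection{Example: finite dictionaries}

The optimal rate of aggregation of $M$ functions is $\sigma^2(\log M)/N$ \cite{Tsy03}. ERM in $F$ does not attain it, and Lecu\'e and Mendelson \cite{LecMen} refuted the conjecture that ERM in $\conv(F)$ does. Their remedy, like the star algorithm, minimizes over a set that depends on the data. It turns out that a fixed set is enough.

\begin{Corollary}\label{cor:erm}
Let $|F|=M\ge2$. Assume that $\|h-f^*\|_{\psi_2}\le L\|h-f^*\|$ for every $h\in F$ and that $\|f^*-Y\|_{\psi_2}\le L\sigma$. If $N\ge c(L)(\sigma^2/\eps+1)\log(M/\delta)$, then with probability at least $1-\delta$, every empirical minimizer $\hat a$ in $\hF$ satisfies $R(\hat a)\le R(f^*)+\eps$.
\end{Corollary}

One may hope that a well-chosen set of linear combinations, such as segments or sparse averages, would do as well. None does.

\begin{Theorem}\label{thm:lower}
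There are absolute constants $c$ and $M_0$ for which the following holds. Let $M\ge M_0$ and $N\ge M^2$, and let $W\subset\R^M$ be nonempty and closed. Let $X\in\R^M$ and $\xi\in\R$ be independent standard gaussians. There are linearly independent functions $f_j=\inr{t_j,\cdot}$, $1\le j\le M$, and a target $Y=\inr{t_0,X}+\xi$ with $\sigma^2\le2$, such that with probability at least $1/10$, every empirical minimizer $\hat f$ in $\{\sum_jw_jf_j:w\in W\}$ satisfies
$$
R(\hat f)\ge\min_jR(f_j)+\frac{cM}{N\log^2M}.
$$
\end{Theorem}

Thus, up to the logarithm, no set of weights improves on least squares in the entire span. The proof is in Appendix \ref{app:lower}. Appendix \ref{app:bounded} treats bounded classes, which need not satisfy a small-ball condition. There, ERM becomes optimal once the weights may depend on a coin toss.

\section{The hulls in detail}

Part $(1)$ of Theorem \ref{thm:main} says that the hulls bend by only half the amount that would allow two nearest points. This follows from an inequality for heights.

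\begin{Lemma}\label{lem:height}
Let $\nu_0,\nu_1$ be as in Definition \ref{def:height}, and set $p_j=(b(\nu_j),s(\nu_j))\in H\oplus\R$. For $0\le t\le1$, the mixture $\nu_t=(1-t)\nu_0+t\nu_1$ satisfies
$$
s^2(\nu_t)\le\bigl((1-t)s(\nu_0)+ts(\nu_1)\bigr)^2+\tfrac12t(1-t)|p_0-p_1|^2 .
$$
\end{Lemma}

\begin{proof}
Set $\bar s=(1-t)s(\nu_0)+ts(\nu_1)$, $v=t(1-t)|p_0-p_1|^2$ and $s=\sqrt{\bar s^2+v/2}$. We verify that $s$ satisfies \eqref{eq:height} for $\nu_t$. Fix $z\in H$ and let $A=\sqrt{|b(\nu_t)-z|^2+\bar s^2}$. Since
$$
(1-t)|p_0-(z,0)|^2+t|p_1-(z,0)|^2=A^2+v,
$$
it follows from \eqref{eq:height} for $\nu_0,\nu_1$ and from Jensen's inequality that
$$
\int|y-z|\,d\nu_t\le\sqrt{A^2+v}+\bar s .
$$
Let $d=\sqrt{A^2+v/2}-A$. The square root is concave, so $\sqrt{A^2+v}\le A+2d$. The function $x\mapsto\sqrt{x^2+v/2}-x$ is nonincreasing and $A\ge\bar s$, so $d\le s-\bar s$. Therefore
$$
\sqrt{A^2+v}+\bar s\le(A+d)+(d+\bar s)\le\sqrt{|b(\nu_t)-z|^2+s^2}+s. \qedhere
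$$
\end{proof}

\begin{Remark}
The closest earlier idea is $Q$-aggregation \cite{DRZ,LecRig}, which penalizes a mixture by its variance. In the present language it takes the height to be $c$ times the standard deviation, for some $0<c<1$. That choice does not give \eqref{eq:bernstein}. Let $e,v$ be orthonormal, $F=\{0,e+tv,-e+tv\}$ and $Y=c^2(1+t^2)v/(2t)$. The mixture with weight $p/2$ on each of the last two functions has risk $\|Y\|^2+(1-c^2)p^2t^2$. By convexity and symmetry, the minimizer is $p=0$. The point $p=1$ is at distance at least $c$ from it, yet its excess risk is at most $t^2$.
\end{Remark}

\subsection*{Proof of Theorem \ref{thm:main}}

\subsubsection*{The Bernstein condition}
In both hulls, the risk of an element with coordinates $g$ and $s$ is $R(g)+\|s\|^2$. Let $a_0,a_1,a_t\in G$ correspond to $\pi_0$, $\pi_1$ and $(1-t)\pi_0+t\pi_1$. The functions $a_t$ and $\bar a=(1-t)a_0+ta_1$ have the same first coordinate. For $\hF$, apply Lemma \ref{lem:height} at each $x$ and integrate. For $\tF$, apply it once and recall that $\|\cdot\|_0\le\|\cdot\|$. In either case,
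\begin{align*}
R(a_t)&\le R(\bar a)+\tfrac12t(1-t)\|a_0-a_1\|^2\\
&=(1-t)R(a_0)+tR(a_1)-\tfrac12t(1-t)\|a_0-a_1\|^2 .
\end{align*}
Setting $\cE(a)=R(a)-\inf_GR$, we obtain
\begin{equation}\label{eq:arc}
\tfrac12t(1-t)\|a_0-a_1\|^2\le(1-t)\cE(a_0)+t\cE(a_1).
\end{equation}
The case $t=1/2$ shows that a minimizing sequence is Cauchy. Let $a^*$ be its limit. Let $a_0\to a^*$ in \eqref{eq:arc}, divide by $t$ and let $t\to0$. This gives $\|a_1-a^*\|^2\le2\cE(a_1)$. The inequality extends to the closure by continuity, and it implies uniqueness.

\subsubsection*{The inclusions}
The point here is that a mixture cannot come close to $f\in F$ through cancellations. Let $a$ correspond to $\pi$. Using \eqref{eq:height} with $z=f$ for $\tF$, and with $z=f(x)$ for $\hF$, we have respectively
\begin{equation}\label{eq:no-cancel}
\int\|h-f\|_0\,d\pi\le2\|a-f\|,\qquad\int|h(x)-f(x)|\,d\pi\le2|a(x)-f(x)| .
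\end{equation}
Set $\Lambda=1+2/\theta$ in the first case. In the second, set $\Lambda=1+2L$, integrate in $x$ and use the assumption in $(3)$. In both cases, $\int\|h-f\|\,d\pi\le(\Lambda-1)\|a-f\|$.

Now let $v=\lambda(a-f)\in G_{f,r}$. Put $c_h=\max\{1,\lambda\|h-f\|/r\}$. Then
\begin{equation}\label{eq:rep}
\lambda(h-f)=c_hu_h\quad\text{with}\quad u_h\in F_{f,r},\qquad\text{and}\qquad\int c_h\,d\pi\le\Lambda .
\end{equation}
Since $0\in F_{f,r}$, the first coordinate of $v$ belongs to $\Lambda\conv(F_{f,r})$. This proves $(2)$, the inclusion in $(3)$, and the claim on $N_{\rm ext}$ for any $\gamma'\le\gamma/\Lambda$.

\subsubsection*{The imaginary part}
It remains to bound $\Rad_N(\im\hF_{f,r})$. We use the following consequence of Maurer's vector contraction inequality \cite{Mau}. If $\Phi$ is $K$-Lipschitz on a subset of $\R^k$ and $\Phi(0)=0$, then the functions $\Phi(u_1,\dots,u_k)$ with $u_j\in U_j$ form a class whose Rademacher average is at most
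\begin{equation}\label{eq:contraction}
3K\sum_{j\le k}\Rad_N(U_j).
\end{equation}

By scaling, let $r=1$. Assume that $\Rad_N(F_{f,1})\le\gamma'$ and that $N\ge(\gamma')^{-2}$. For $v$ as above, and suppressing the variable $x$, define
$$
A_v(z)=\int|\lambda(h-f)-z|\,d\pi,\qquad w_v=A_v(0),\qquad e_v(z)=A_v(z)-|\re v-z| .
$$
Solving \eqref{eq:height} for $s$ shows that $\im v=\sup_{z\in\R}\psi_v(z)$, where
$$
\psi_v(z)=\Psi\bigl(A_v(z),\re v-z\bigr)=e_v(z)-\frac{e_v^2(z)}{2A_v(z)},\qquad\Psi(A,y)=\frac{A^2-y^2}{2A},
$$
and $\Psi(0,0)=0$. On the cone $\{|y|\le A\}$ both partial derivatives of $\Psi$ are bounded by $1$, so $\psi_v$ is $2$-Lipschitz in $z$. Also, $|\re v|\le w_v$ and $0\le\psi_v\le e_v\le2w_v$. Together with \eqref{eq:no-cancel}, this gives
\begin{equation}\label{eq:envelope}
w_v/2\le|v|\le3w_v .
\end{equation}

Fix an integer $T\ge1$. Let $\psi_v^\circ$ be the maximum of $\psi_v$ on the grid $T^{-1}\mathbb Z\cap[-T,T]$, and set $\varphi(w)=\min\{2w,4w^2/T\}$. We claim that
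\begin{equation}\label{eq:grid}
0\le\im v-\psi_v^\circ\le2/T+\varphi(w_v).
\end{equation}
If $2w_v\ge T$, this holds because $\im v\le2w_v$. Otherwise, $|\re v|<T$ and $A_v(T)\ge T/2$. As $A_v$ is $1$-Lipschitz, $e_v$ is nonincreasing on $[\re v,\infty)$. Hence, for $z\ge T$,
$$
\psi_v(z)\le e_v(T)=\psi_v(T)+\frac{e_v^2(T)}{2A_v(T)}\le\psi_v^\circ+\frac{4w_v^2}{T}.
$$
The range $z\le-T$ is symmetric, and the Lipschitz property covers $|z|\le T$. This proves \eqref{eq:grid}.

By \eqref{eq:rep}, for $|z|\le T$ the function
$$
A_v(z)-|z|=\int c_h\bigl(|u_h-z/c_h|-|z/c_h|\bigr)\,d\pi
$$
belongs to $\Lambda\conv\{|u-y|-|y|:u\in F_{f,1},\ |y|\le T\}$. By \eqref{eq:contraction}, the Rademacher average of that set is at most $c\Lambda(\gamma'+T/\sqrt N)\le c(T,L)\gamma'$.

The function $\psi_v^\circ$ is obtained from $\re v$ and from the functions $A_v(z)-|z|$, for $z$ in the grid, by a $2$-Lipschitz map that vanishes at $0$. The function $\varphi$ is $4$-Lipschitz. By \eqref{eq:contraction} again, both $\{\psi_v^\circ\}$ and $\{\varphi(w_v)\}$ have Rademacher averages at most $c(T,L)\gamma'$. Finally, $\E\varphi(w_v)\le16/T$ by \eqref{eq:envelope}. Combining \eqref{eq:grid} with symmetrization,
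$$
\Rad_N(\im\hF_{f,1})\le\Rad_N(\{\psi_v^\circ\})+\frac2T+\E\sup_v\frac1N\sum_{i\le N}\varphi(w_v(X_i))\le\frac{18}T+c(T,L)\gamma' .
$$
The real parts contribute at most $\Lambda\gamma'$. Choose $T\ge36/\gamma$, and then let $1/\gamma'$ be a sufficiently large integer. \qed

\section{Proofs of the sample complexity estimates}

The proof of Theorem \ref{thm:mom} has a deterministic part, which uses the Bernstein condition, and a random part, which uses the complexity of $\hF$ at $f$. The procedure never has to estimate distances, because it is enough to compare every function with one fixed element of the hull.

\subsection{The deterministic part}

Scaling $F$ and $Y$, we may assume that $\eps=1$. For $a\in\hF$ let
$$
\cL_a=|a-Y|^2-(f-Y)^2,\qquad t_a=\max\{1,\|a-f\|\}.
$$
Fix a nonrandom $a^\circ\in\hF$ with $\cE(a^\circ)\le1/32$.

\begin{Lemma}\label{lem:det}
Let $n$ be odd and $\tau\le1/4$. Assume that for every $a\in\hF$, more than $n/2$ of the blocks satisfy
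\begin{equation}\label{eq:good-block}
P_j\cL_a\ge\E\cL_a-\frac{t_a^2}{32}\qquad\text{and}\qquad P_j\cL_{a^\circ}\le\E\cL_{a^\circ}+\frac{t_{a^\circ}^2}{32}.
\end{equation}
Then $R(\hat a)\le R(f)+1$.
\end{Lemma}

\begin{proof}
By \eqref{eq:arc} with $t=1/2$, we have $t_a^2\le1+4\cE(a)+4\cE(f)$. Hence, for every $a\in\hF$,
$$
\B(a,a^\circ)\ge\cE(a)-\cE(a^\circ)-\frac{t_a^2+t_{a^\circ}^2}{32}\ge\frac{\cE(a)}2-\beta,\qquad\text{where }\beta=\frac18+\frac{\cE(f)}4 .
$$
Since $\B$ is antisymmetric and $\cE\ge0$, it follows that $S(a^\circ)\le\beta$. Therefore
$$
\cE(\hat a)/2-\beta\le S(\hat a)\le\beta+\tau,
$$
and $\cE(\hat a)\le4\beta+2\tau\le\cE(f)+1$.
\end{proof}

\subsection{The random part}

We use a standard uniform estimate on blocks, as in \cite{LugMen,Men17,LecLer}.

\begin{Lemma}\label{lem:blocks}
Let $\mathcal Q$ be a class of real integrable functions. Set $W_j(q)=P_jq-\E q$ and $\alpha=\sup_q\E|W_1(q)|$. If $\alpha+4\Rad_{nm}(\mathcal Q)\le t/32$, then with probability at least $1-e^{-n/512}$, every $q\in\mathcal Q$ satisfies $|W_j(q)|\le t$ on all but at most $n/16$ of the blocks. For a single function, the condition $\alpha\le t/32$ suffices.
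\end{Lemma}

\begin{proof}
The proportion of bad blocks is at most $Z=\sup_qn^{-1}\sum_j\min\{1,|W_j(q)|/t\}$. By symmetrization and contraction,
$$
\E Z\le\frac\alpha t+\frac2t\,\E\sup_q\frac1n\sum_j\eps_jW_j(q)\le\frac{\alpha+4\Rad_{nm}(\mathcal Q)}t .
$$
For the last step, replace $\E q$ by the mean over an independent sample and use the symmetry of the individual differences. For a single function, $\E Z\le\alpha/t$. In both cases the bounded differences inequality gives $\Pr(Z>\E Z+1/32)\le e^{-n/512}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
Let $U=F_{f,1}$, $V=\hF_{f,1}$ and $\zeta=f(X)-Y$. Assumption \ref{ass:ui} with $\xi=1/2$ implies that $\|u\|\le2\kappa(1/2)\|u\|_{L_1}$ on $F-f$. Thus Theorem \ref{thm:main}$(3)$ applies, with $\Lambda=1+4\kappa(1/2)$.

We first note that $V$ inherits uniform integrability. Let $\eta=2^{-12}$ and $Q=3\Lambda\kappa(\eta/(9\Lambda^2))$. By \eqref{eq:rep} and \eqref{eq:envelope}, $|v|/(3\Lambda)$ is dominated by a convex combination of functions $|u|$ with $u\in U$. By Jensen's inequality, every $v\in V$ satisfies
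\begin{equation}\label{eq:tail}
\E(|v|^2-Q^2)_+\le\sup_{u\in U}\E(9\Lambda^2u^2-Q^2)_+\le\eta .
\end{equation}

Let $\gamma>0$ be a small constant, to be chosen depending only on $\Lambda$ and $Q$. Since $nm\ge N/2$, we have $\Rad_{nm}\le2\Rad_N$. By Theorem \ref{thm:main}$(3)$, a suitable choice of $c_1,c_2$ ensures that
$$
\Rad_{nm}(V)\le\gamma,\qquad\Rad_{nm}(\zeta\re V)\le\gamma,\qquad\frac{\Sigma(f)+1}{\sqrt m}\le\gamma .
$$
Apply Lemma \ref{lem:blocks} three times.
\begin{description}
\item{$(a)$} Take the functions $q_v=\min\{|v|^2,Q^2\}$, $v\in V$, and $t=1/96$. Here $\alpha\le Q^2\gamma$, and by \eqref{eq:contraction} the Rademacher average is at most $12Q\gamma$.
\item{$(b)$} Take the functions $2\zeta\re v$, $v\in V$, and $t=1/96$. Since $\re v\in\Lambda\conv(U)$, we have $\|\zeta\re v\|\le\Lambda\Sigma(f)$. Hence $\alpha\le2\Lambda\gamma$, and the Rademacher average is at most $2\gamma$.
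\item{$(c)$} Take the single function $\cL_{a^\circ}/t_{a^\circ}^2$ and $t=1/32$. It equals $|v|^2+2t_{a^\circ}^{-1}\zeta\re v$ for some $v\in V$. By \eqref{eq:tail}, $\alpha\le Q^2\gamma+2\eta+2\Lambda\gamma$.
\end{description}
For small enough $\gamma$ the lemma applies in each case. All three conclusions hold with probability at least $1-3e^{-n/512}\ge1-\delta$.

Given $a\in\hF$, let $v=(a-f)/t_a\in V$. On a block that is good for $v$ in $(a)$ and $(b)$,
$$
P_j\cL_a\ge t_a^2P_jq_v+t_aP_j(2\zeta\re v)\ge\E\cL_a-t_a^2\Bigl(\eta+\frac2{96}\Bigr)\ge\E\cL_a-\frac{t_a^2}{32}.
$$
Thus \eqref{eq:good-block} fails on at most $3n/16$ blocks. The adversary affects at most $n/4$ more, and $7n/16<n/2$. The claim follows from Lemma \ref{lem:det}, since $R(\hat f)\le R(\hat a)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erm}]
ERM is the same procedure with $n=1$ and $\tau=0$. It suffices to verify the three estimates $(a)$--$(c)$ on the entire sample, for $f=f^*$ and $\eps=1$. Assumption \ref{ass:ui} holds with $\kappa$ depending only on $L$, and $U$ is a union of at most $M$ segments. Set $x=\log(6M/\delta)/N$.

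We have $\Rad_N(U)\le cL\sqrt x$. Hence $(a)$ follows from Theorem \ref{thm:main}$(3)$, symmetrization and the bounded differences inequality. The supremum in $(b)$ is at most $2\Lambda$ times the largest deviation of $\zeta u$ over the endpoints $u$ of the segments. By Bernstein's inequality and the union bound, it is at most $c(L)\sigma(\sqrt x+x)$. Finally, $\||v|\|_{\psi_2}\le3\Lambda L$ by \eqref{eq:envelope}, so $(c)$ follows from $(b)$ and Bernstein's inequality for $|v|^2$. For the stated $N$, each estimate fails with probability at most $\delta/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

The black box is case (1) of \cite[Theorem 1.12]{Men27}, for the squared loss and $B=2$. We have bounded the entropic parameter that appears there by the diameter.

\begin{Theorem}[\cite{Men27}]\label{thm:box}
Given $L$ and $\theta$, there are constants $c_0,\dots,c_3$ for which the following holds. Let $G$ be bounded in $L_2$ and satisfy \eqref{eq:bernstein} with $B=2$. Assume $L_4$--$L_2$ norm equivalence with constant $L$ on $G-G$ and on $G-Y$. Suppose that the learner knows $\bar\sigma\ge2\|a^*-Y\|$ and a metric on $G$ that is within a factor $1/\theta$ of the $L_2$ metric. If
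$$
\omega(G,\rho)\le c_0\sqrt N\rho\min\{1,\rho/\bar\sigma\}\qquad\text{and}\qquad\diam(G)\le\bar\sigma\,2^{2^{c_3N}},
$$
then a proper procedure returns $a\in G$ with $\|a-a^*\|\le c_1\rho$ and $R(a)-R(a^*)\le c_1\rho^2$, with probability at least $1-\exp(-c_2N\min\{1,\rho^2/\bar\sigma^2\})$.
\end{Theorem}

The learner attaches an independent sign $\chi_i$ to each $X_i$, and uses on $\tF$ the metric
$$
d(g+s\chi,g'+s'\chi)=\bigl(\|g-g'\|_0^2+(s-s')^2\bigr)^{1/2}.
$$
Norm equivalence holds on the closed span of $F\cup\{Y,\chi\}$ with constant $2L$, and $\diam(\tF)\le2\diam(F)$. Let $c_0,\dots,c_3$ be the constants for $2L$ and $\theta$. Set
$$
r^2=\frac{\eps}{2c_1+2},\qquad A^2=16(c_1+1),
$$
and replace $\bar\sigma$ by $2\max\{\bar\sigma,\sqrt\eps\}$. For $\rho\ge r$, let $G^\rho$ consist of the functions $g+s\chi$ in the closure of $\tF$ for which $s\le A\rho$.

\subsubsection*{The complexity of $G^\rho$}
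Let $K=\conv(\bigcup_{f\in F}F_{f,\rho})+[-\rho,\rho]\chi$, which is a symmetric convex set. Consider $a=g_\pi+s\chi\in\tF$ with $s\le2A\rho$. By \eqref{eq:height} with $z=g_\pi$, we have $\int\|h-g_\pi\|_0\,d\pi\le2s$. Hence some $f\in F$ satisfies $\|a-f\|\le6A\rho/\theta$. Since $F_{f,t\rho}\subset tF_{f,\rho}$ for $t\ge1$, Theorem \ref{thm:main}$(2)$ shows that $a-f\in c(\theta)AK$.

Let $a',f'$ be another such pair, with $\|\lambda(a-a')\|\le2\rho$ for some $\lambda\in[0,1]$. Then $\|\lambda(f-f')\|\le c(\theta)A\rho$, and so $\lambda(a-a')\in c(\theta)AK$. We pass to closures and use the fact that $\omega(F,\rho)/\rho$ is nonincreasing. By the choice of $N$,
$$
\omega(G^\rho,\rho)\le c(\theta)A\rho\Bigl(\frac{\omega(F,r)}r+1\Bigr)\le c_0\sqrt{\lfloor N/2\rfloor}\,\rho\,\frac r{\bar\sigma}.
$$
Thus the two displayed conditions of Theorem \ref{thm:box} hold for $G^\rho$ and half of the sample, for every $\rho\ge r$.

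\subsubsection*{Selecting the level}
Let $a^*$ be the minimizer in the closure of $\tF$ and set $\Delta=\|a^*-f^*\|$. Then $\Delta^2\le2\cE(f^*)\le\bar\sigma^2$. Let $\rho_j=2^jr$ for $0\le j\le J$, where $J$ is the first index with $\rho_J\ge\bar\sigma$. Let $j^*\le J$ be the first index with $A\rho_{j^*}\ge\Delta$.

For each $j$, apply Theorem \ref{thm:box} to $G^{\rho_j}$ and the first half of the sample, obtaining $a_j$. The height of $a^*$ is at most $\Delta$. Hence, for $k\ge j^*$, the class $G^{\rho_k}$ contains $a^*$ and inherits the Bernstein condition. For those $k$, outside an event of probability $\exp(-cN\rho_k^2/\bar\sigma^2)$,
\begin{equation}\label{eq:levels}
\|a_k-a^*\|\le c_1\rho_k\qquad\text{and}\qquad\cE(a_k)\le c_1\rho_k^2 .
\end{equation}

As $j^*$ is unknown, we select a level by Lepski's method. For $j<k$, let $e_{jk}$ be the median-of-means estimate of $R(a_j)-R(a_k)$ computed on the second half of the sample, with $\lceil c'N\rho_k^2/\bar\sigma^2\rceil$ blocks. If \eqref{eq:levels} holds and $d(a_j,a_k)\le2c_1\rho_k$, then by norm equivalence,
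$$
\|(a_j-Y)^2-(a_k-Y)^2\|\le c(L,\theta)\rho_k\bar\sigma .
$$
For such pairs and for $c'$ small enough, Chebyshev's inequality and a binomial estimate show that the error of $e_{jk}$ is at most $\rho_k^2$, except with probability $\exp(-cN\rho_k^2/\bar\sigma^2)$. The total probability of failure is at most $\sum_{k\ge0}(k+1)\exp(-c4^kNr^2/\bar\sigma^2)\le\delta$.

Let $\hat\jmath$ be the least $j$ for which $d(a_j,a_k)\le2c_1\rho_k$ and $e_{jk}\le(c_1+1)\rho_k^2$ for every $k>j$. On the good event, $j^*$ has this property, so $\hat\jmath\le j^*$. Comparing $a_{\hat\jmath}$ with $a_{j^*}$ and using $\rho_{j^*}\le\max\{r,2\Delta/A\}$,
$$
\cE(a_{\hat\jmath})\le(2c_1+2)\rho_{j^*}^2\le\eps+\Delta^2/2\le\eps+\cE(f^*).
$$
The procedure returns the first coordinate of $a_{\hat\jmath}$. \qed

\appendix

\section{Fixed sets of weights}\label{app:lower}

We prove Theorem \ref{thm:lower} by a dichotomy. If $W$ has a large gap on a segment that ends at a vertex of the simplex, then the geometric obstruction appears. If it has no such gaps, it is rich enough to overfit in many directions.

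We describe the dictionary by the invertible matrix $A$ with $Ae_j=t_j$, and write $|\cdot|$ for the Euclidean norm. If some $e_j\notin W$, take $A$ to be a large multiple of the identity and $t_0=Ae_j$. Every $w\in W$ then has a large excess risk. So assume that $e_1,\dots,e_M\in W$. For $w\in W\setminus\{e_j\}$ let
$$
S_{j,w}=\{\lambda\in\R:e_j+\lambda(w-e_j)\in W\}.
$$
This is a closed set that contains $0$ and $1$.

\subsubsection*{Case 1: some $S_{j,w}$ misses an interval $[t/M,t]$ with $0<t\le1$}
Replacing $w$ by the first point of $W$ beyond the gap, we may assume that $S=S_{j,w}$ misses $[1/M,1)$. Let $v$ be the unit vector in the direction of $w-e_j$. Let $A_K$ map $w-e_j$ to $Mv/\sqrt N$ and act on $v^\perp$ as multiplication by $K$. Set
$$
t_0=A_Ke_j+y_0v,\qquad y_0=\frac{M-1}{2\sqrt N},
$$
so that $\sigma^2\le1+y_0^2\le2$.

In the variable $x=A_K(w'-e_j)$, ERM minimizes
$$
\Phi(x)=\sum_{i\le N}\bigl(\inr{x-y_0v,X_i}-\xi_i\bigr)^2
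$$
over $W_K=A_K(W-e_j)$. The excess risk of $x$ is at least $|x-y_0v|^2-y_0^2$. The function $\Phi$ does not depend on $K$ and is almost surely coercive.

Each $W_K$ contains $\Gamma=(M/\sqrt N)Sv$. Because $W$ is closed, any limit of points $x_K\in W_K$ as $K\to\infty$ belongs to $\Gamma$. Hence the empirical minimizers stay bounded, and each of their limit points $yv$ minimizes $\Phi$ on $\Gamma$. In other words, $y$ is a nearest point in $(M/\sqrt N)S$ to
$$
\hat y=y_0+\frac{\sum_i\xi_i\inr{v,X_i}}{\sum_i\inr{v,X_i}^2}.
$$
The variable $\sqrt N(\hat y-y_0)$ has Student's distribution, and it exceeds $1$ with probability at least $0.15$. On that event, $\hat y$ lies beyond the midpoint of $1/\sqrt N$ and $M/\sqrt N$. Thus $y\ge M/\sqrt N$ and
$$
(y-y_0)^2-y_0^2=y(y-2y_0)\ge M/N .
$$
By Fatou's lemma, for large $K$, with probability at least $1/10$ every empirical minimizer has excess risk at least $M/(2N)$.

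\subsubsection*{Case 2: every $S_{j,w}$ meets every such interval}
Define
$$
\rho_2=1,\qquad\rho_j=2M\sum_{i=2}^{j-1}\rho_i\quad(3\le j\le M),\qquad\rho_1=\Bigl(\sum_{i=2}^M\rho_i\Bigr)^{-1},
$$
and let $k=\lceil\log_2(4M)\rceil$. Set $d_2=1$. For $j\ne2$, let the $d_j$ be independent and uniform in $\{2^{-i}\rho_j:0\le i<k\}$. Any given number in $[\rho_j/(2M),\rho_j]$ then belongs to $(d_j/2,d_j]$ with probability $1/k$. Let $g$ be an independent standard gaussian vector in $\R^M$, and put $p=\Pr(g_1\ge1)$.

We construct a point of $W$ in steps $j=3,\dots,M$, starting from $w=e_2$. Before step $j$, the point $w\in W$ is a probability vector supported on $\{2,\dots,j-1\}$, with $w_i\le\rho_iw_2$ for all $i$. Hence $t=M/(\rho_jw_2)\le1/2$. Let $\lambda$ be the largest element of $S_{j,w}\cap[t/M,t]$ and set $w'=(1-\lambda)e_j+\lambda w\in W$. The earlier ratios $w_i/w_2$ are unchanged, and
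$$
\frac{w'_j}{w'_2}=\frac{1-\lambda}{\lambda w_2}\in\Bigl[\frac{\rho_j}{2M},\rho_j\Bigr].
$$
If this ratio lies in $(d_j/2,d_j]$ and $g_j\ge1$, accept $j$ and replace $w$ by $w'$. Otherwise keep $w$. Given the past, $j$ is accepted with probability $p/k$.

After the last step, $w_2\ge\rho_1$. One further move, towards $e_1$ and with $t=\rho_1/w_2$, produces $w\in W$ with the same ratios and with $w_2\in[\rho_1/M,\rho_1]$.

Let $J$ consist of $2$ and of the accepted indices. For $M\ge M_0$, with probability at least $p/(2k)$ we have $|J|\ge pM/(2k)$, $g_2\ge1$ and $w_2\in(d_1/2,d_1]$. Define $A$ by
$$
Ae_1=e_1,\qquad A(e_j-e_1)=\frac{e_j}{4\sqrt Nd_1d_j}\quad(j\ge2).
$$
On that event, the vector $y=\sqrt NA(w-e_1)$ is supported on $J$ and its nonzero coordinates lie in $(1/16,1/4]$. Hence $\inr{g,y}-2|y|^2\ge|J|/32$. By Fubini's theorem we can fix $(d_j)$, and therefore $A$, so that
$$
Z(g)=\sup\bigl\{\inr{g,y}-2|y|^2:y\in\sqrt NA(W-e_1),\ |y|\le\sqrt M\bigr\}
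$$
is at least $pM/(64k)$ with probability at least $p/(2k)$.

The function $Z$ is $\sqrt M$-Lipschitz, so its variance is at most $M$. By Chebyshev's inequality, $\E Z\ge pM/(64k)-\sqrt{2kM/p}$. A second application shows that for $M\ge M_0$, we have $Z\ge pM/(128k)$ with probability at least $3/4$.

Now take $t_0=Ae_1$, so that $\sigma=1$. Write $\bar\xi=(\xi_i)_{i\le N}$, and note that $g=|\bar\xi|^{-1}\sum_i\xi_iX_i$ is standard gaussian. With probability at least $3/4$,
$$
\tfrac12\le|\bar\xi|/\sqrt N\le2,\qquad|g|\le2\sqrt M,\qquad\frac1N\sum_iX_i\otimes X_i\preceq2I .
$$
In the variable $y$, ERM minimizes
$$
\frac1N\sum_i\inr{y,X_i}^2-\frac{2|\bar\xi|}{\sqrt N}\inr{g,y}.
$$
On the intersection of the two events, the minimum is at most $-Z(g)$, and the value at any $y$ is at least $-8\sqrt M|y|$. So with probability at least $1/2$, every minimizer satisfies $|y|\ge c\sqrt M/k$. Its excess risk is $|y|^2/N$. \qed

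\section{The bounded framework}\label{app:bounded}

For a bounded class, Theorem \ref{thm:main}$(3)$ need not apply. Here a smaller enlargement does the job. We do not claim that it satisfies \eqref{eq:bernstein}, but it retains the absence of cancellations in \eqref{eq:no-cancel}. With $\chi$ as before, let
$$
F^\sharp=\bigl\{h+\lambda(1\pm\chi)(h'-h):h,h'\in F,\ 0\le\lambda\le1/2\bigr\}.
$$
These are real functions. Each is a point on a segment whose correction term is switched off at random, as in dropout \cite{Drop}.

\begin{Theorem}\label{thm:bounded}
There are absolute constants $c_1,c_2$ for which the following holds. Assume that $Y$ and the members of $F$ are bounded by $1$, and let $f\in F$. If $\Rad_N(F_{f,r})\le c_1r^2$ and $N\ge c_2r^{-2}\log(2/\delta)$, then with probability at least $1-\delta$, every empirical minimizer $\hat a$ in $F^\sharp$ satisfies $R(\hat a)\le R(f)+r^2$.
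\end{Theorem}

This is the bound known for ERM in a convex class \cite{BBM}. For a dictionary of $M$ functions it gives the optimal rate $\log(M/\delta)/N$. The last step of the proof is in the spirit of the analysis of the star algorithm in \cite{Aud,LRS}.

\begin{proof}
Let $a=h+\lambda(1+\chi)(h'-h)$; the other sign is symmetric. Then $u=a-f$ is the sum of
$$
u_1=\tfrac12(1-\chi)(h-f),\quad u_2=(\tfrac12-\lambda)(1+\chi)(h-f),\quad u_3=\lambda(1+\chi)(h'-f).
$$
Note that $f+tu_j\in F^\sharp$ for $0\le t\le1$. Also, $u_1=u\mathbf 1_{\{\chi=-1\}}$ and $u_2+u_3=u\mathbf 1_{\{\chi=1\}}$. Since $\chi$ is independent of $X$,
$$
\|u_2\|\le\|u_1\|\le\|u\|\qquad\text{and}\qquad\|u_3\|\le2\|u\| .
$$
Hence every member of $F^\sharp_{f,r}$ is a sum of three functions from $2(1\pm\chi)F_{f,r}$, and by contraction $\Rad_N(F^\sharp_{f,r})\le c\Rad_N(F_{f,r})$.

Let $\zeta=f(X)-Y$ and $\cL(u)=u^2+2\zeta u$, and let $P_N$ be the empirical mean. For $v\in F^\sharp_{f,r}$, the functions $v^2$ and $2\zeta v$ are bounded by $8$ and have $L_2$ norms at most $4r$. Apply symmetrization, contraction and Talagrand's inequality \cite{BLM}. With probability at least $1-\delta$, the empirical means of all these functions deviate from their expectations by at most
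$$
c\Bigl(\Rad_N(F_{f,r})+r\sqrt{\frac{\log(2/\delta)}N}+\frac{\log(2/\delta)}N\Bigr)\le\frac{r^2}{288}.
$$
By homogeneity, on that event,
\begin{equation}\label{eq:bounded-dev}
|P_N\cL(u)-\E\cL(u)|\le\frac{\max\{r^2,\|u\|^2\}}{144}\qquad\text{for every }u\in F^\sharp-f .
\end{equation}

Let $u=\hat a-f$ and $t=1/12$. Since $\sum_j\|u_j\|^2\le6\|u\|^2$,
$$
\sum_{j=1}^3\E\cL(tu_j)=t^2\sum_{j=1}^3\|u_j\|^2+t\bigl(\E\cL(u)-\|u\|^2\bigr)\le\frac{\E\cL(u)}{12}-\frac{\|u\|^2}{24}.
$$
By the minimality of $\hat a$, we have $3P_N\cL(u)\le\sum_jP_N\cL(tu_j)$. As $\|tu_j\|\le\|u\|$, it follows from \eqref{eq:bounded-dev} that
$$
\Bigl(3-\frac1{12}\Bigr)\E\cL(u)\le\frac{\max\{r^2,\|u\|^2\}-\|u\|^2}{24}\le\frac{r^2}{24}.
$$
The claim follows because $\E\cL(u)=R(\hat a)-R(f)$.
\end{proof}

\end{document}
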